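# Exact Poisson calibration of simultaneous bounds on the false discovery proportion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Katsevich and Ramdas (2020) showed that, for independent null p-values, the number of false discoveries below a threshold $t$ is at most $c(\alpha)(1+nt)$ for all $t$ at once, with probability at least $1-\alpha$. Their proof requires $\alpha\le 0.31$, does not give the best constant, and is tied to a straight line. We replace the line by an arbitrary nondecreasing function $b(nt)$ and ask when the bound holds for every number of hypotheses $n$. For star-shaped $b$, including the integer part of any concave boundary, we prove that the worst-case error probability increases with $n$ to the probability that a Poisson process crosses $b$. This establishes the Katsevich–Ramdas bound at every level and identifies its optimal constant. For $\alpha\le0.1$, it also gives an explicit bound that is nowhere larger than theirs or the later one of Meah, Blanchard and Roquain (2024). For $b$ of arbitrary shape, the same Poisson criterion is necessary and sufficient when $\alpha\le 1-2/e$ and $b$ becomes positive by an explicit point $\tau_\alpha=\alpha-O(\alpha^3)$. Neither constant can be increased.

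**Keywords:** false discovery proportion, post hoc confidence bounds, empirical process, Poisson process, boundary crossing.

## 1. Introduction

### 1.1 Simultaneous inference along the sorted path

Let $p_1,\dots,p_n$ be p-values for $n$ hypotheses, of which an unknown subset $\mathcal H_0\subseteq[n]$ is null. A rejection set $\mathcal R$ contains $V(\mathcal R)\equiv|\mathcal R\cap\mathcal H_0|$ false discoveries, and its false discovery proportion (FDP) is $V(\mathcal R)/\max(|\mathcal R|,1)$. An analyst without side information will usually report one of the sets
$$\mathcal R_k\equiv\{j:p_j\le p_{(k)}\},\qquad k\in[n],$$
and will often want to choose $k$ after seeing the data. Following Genovese and Wasserman (2006) and Goeman and Solari (2011), this is permitted by any bound $\overline V$ such that
$$\Pr\{V(\mathcal R_k)\le\overline V(\mathcal R_k)\text{ for all }k\in[n]\}\ge1-\alpha. \tag{1}$$
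Dividing by $|\mathcal R_k|$ turns $\overline V$ into an FDP bound. Throughout, the null p-values are independent of each other and satisfy $\Pr\{p_j\le t\}\le t$. Nothing is assumed about the non-nulls.

Under this assumption, Theorem 1 of Katsevich and Ramdas (2020) (KR) gives (1) for $\alpha\le0.31$ with
$$\overline V_{\rm KR}(\mathcal R_k)\equiv\lfloor c(\alpha)(1+np_{(k)})\rfloor,\qquad c(\alpha)\equiv\frac{\log(1/\alpha)}{\log(1+\log(1/\alpha))}. \tag{2}$$
The bound is *dimension-free*: one function of $np_{(k)}$ serves for every $n$. KR expected on numerical grounds that it holds for all $\alpha$, but the restriction has remained in later uses of the result (Meah, Blanchard and Roquain, 2024; Gao, 2026).

Two improvements of (2) are closest to our work. Goeman, Hemerik and Solari (2021) (GHS) sharpened it by closed testing and by calibrating the constant numerically for each number of hypotheses. Meah, Blanchard and Roquain (2024) (MBR) observed that the factor $c(\alpha)$ is wasteful for large rejection sets. With $h(x)\equiv x\log x-x+1$ for $x\ge1$, they proposed
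$$\overline V_{\rm MBR}(\mathcal R_k)\equiv np_{(k)}\,h^{-1}\!\left(\frac{2\log\frac{\pi^2}{6\alpha}+4\log(1+\log_2(1/p_{(k)}))}{np_{(k)}}\right). \tag{3}$$
Neither of (2) and (3) dominates the other.

### 1.2 A Poisson criterion for FDP bounds

In this paper we consider all bounds of the form $\overline V(\mathcal R_k)=b(np_{(k)})$. As $n$ grows, rescaled uniform p-values converge to a unit-rate Poisson process $N$. So if (1) holds for every $n$, then necessarily
$$\Pr\{N_s>b(s)\text{ for some }s\ge0\}\le\alpha.$$
We show that this asymptotic condition is also sufficient, with no finite-sample correction, in two situations.

1. **Star-shaped $b$, at every level** (Theorem 1). This proves (2) for all $\alpha$, replaces $c(\alpha)$ by the strictly smaller optimal constant, and leads to an explicit bound that improves on both (2) and (3).
2. **Arbitrary $b$, at levels $\alpha\le1-2/e\approx0.264$** (Theorem 2). The only requirement concerns the point at which $b$ first becomes positive. For $\alpha=0.05$ this point must be at most about $0.0498$, while validity for $n=1$ already forces it to be at most $0.05$.

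Section 2 illustrates the resulting bounds. Section 3 states the results and outlines their proofs, Section 4 compares them with earlier work, and Section 5 concludes. Full proofs are in the supplement.

## 2. An illustration with a million hypotheses

Take $n=10^6$ and $\alpha=0.05$. Suppose the Benjamini–Hochberg procedure at level $0.1$ makes $R$ rejections, so that $np_{(R)}\le R/10$. Table 1 evaluates several bounds on the number of false discoveries when $np_{(R)}=R/10$.

| Number of rejections $R$ | 10 | 100 | 1000 | 10000 |
|---|---|---|---|---|
| Dvoretzky–Kiefer–Wolfowitz (DKW; Massart, 1990) | 1224 | 1233 | 1323 | 2223 |
| KR, equation (2) | 4 | 23 | 218 | 2164 |
| MBR, equation (3) | 12 | 34 | 164 | 1187 |
| Linear bound, Corollary 1 ($c=2.02$, $a=1$) | 4 | 22 | 204 | 2022 |
| Combined bound, Corollary 3 ($\ell=5.3$) | 4 | 23 | 144 | 1140 |

*Table 1. Simultaneous 95% bounds on $V$, rounded down and not truncated at $R$.*

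Our results show that the exact worst-case error probability of the KR bound at this level, over all $n$, is about $0.0318$. The last row spends the unused probability on large rejection sets. With 1000 rejections, it certifies an FDP of at most 14.4%, compared with 21.8% for KR and 16.4% for MBR.

## 3. Main results

An *envelope* is a nondecreasing, right-continuous, unbounded function $b:[0,\infty)\to\{0,1,\dots,\infty\}$. It is determined by its *thresholds* $t_k\equiv\min\{s:b(s)\ge k\}$, since $b(s)<k$ if and only if $s<t_k$. Any sequence of real numbers $0\le t_1\le t_2\le\cdots$ can occur.

We call $b$ *$\alpha$-valid* if $\overline V(\mathcal R_k)=b(np_{(k)})$ satisfies (1) for every $n$ and every distribution allowed in Section 1.1.

Let $U_{1:n}<\dots<U_{n:n}$ be uniform order statistics, and let $\Gamma_1<\Gamma_2<\cdots$ be the arrival times of $N$. Define
$$P_n(b)\equiv\Pr\{nU_{k:n}<t_k\text{ for some }k\le n\},\qquad P_\infty(b)\equiv\Pr\{\Gamma_k<t_k\text{ for some }k\}. \tag{4}$$
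Thus $P_\infty(b)$ is the probability that $N$ ever exceeds $b$. The following reduction is standard.

**Lemma 1.** *With $n$ hypotheses, the largest possible probability that $V(\mathcal R_k)>b(np_{(k)})$ for some $k$ is $P_n(b)$. Moreover, $\liminf_nP_n(b)\ge P_\infty(b)$.*

### 3.1 FDP bounds for star-shaped envelopes

We call $b$ *star-shaped* if $t_k/k$ is nondecreasing. This includes $b=\lfloor\beta\rfloor$ for any continuous, nonnegative, concave and unbounded $\beta$. Indeed, $\beta(s)/s$ is then nonincreasing, and $\beta(t_k)=k$ whenever $t_k>0$.

**Theorem 1.** *If $b$ is star-shaped, then*
$$P_1(b)\le P_2(b)\le\cdots\quad\text{and}\quad\lim_{n\to\infty}P_n(b)=P_\infty(b).$$
*Hence, for every $\alpha\in(0,1)$, $b$ is $\alpha$-valid if and only if $P_\infty(b)\le\alpha$.*

#### 3.1.1 Linear envelopes

For $c>1$ and $a\ge0$, the probability that $N_s>c(a+s)$ for some $s$ is given by Erlang's classical formula (see Pyke, 1959):
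$$\psi(c,a)\equiv1-\Big(1-\frac1c\Big)\sum_{j=0}^{\lfloor ca\rfloor}\frac{(j/c-a)^j}{j!}\,e^{a-j/c}. \tag{5}$$
Here and below, $0^0=1$.

**Corollary 1.** *Let $\alpha\in(0,1)$ and $a>0$, and let $c^*(\alpha,a)$ be the smallest $c>1$ with $\psi(c,a)\le\alpha$. The envelope $\lfloor c(a+s)\rfloor$ is $\alpha$-valid if and only if $c\ge c^*(\alpha,a)$. Furthermore,*
$$c^*(\alpha,a)<\frac{\log(1/\alpha)}{a\log\big(1+\log(1/\alpha)/a\big)}.$$
*In particular, (2) holds for every $\alpha\in(0,1)$, and its constant is never optimal.*

| $\alpha$ | KR constant $c(\alpha)$ | Its worst-case error $\psi(c(\alpha),1)$ | Optimal constant $c^*(\alpha,1)$ |
|---|---|---|---|
| 0.05 | 2.163 | 0.032 | 2.019 |
| 0.1 | 1.927 | 0.067 | 1.800 |
| 0.5 | 1.316 | 0.420 | 1.254 |

*Table 2. Rounded values from (5). The last row, which gives median bounds, lies outside the range proved by KR.*

#### 3.1.2 Curved envelopes

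For curved envelopes, the Poisson probability is bounded by an explicit series. Write $g(x)\equiv e^{-x}\sqrt{x/\pi}$.

**Corollary 2.** *Let $L_k>0$ be such that $L_k\to\infty$ and $L_k/k$ is nonincreasing. Let $b$ have the thresholds $t_k\in(0,k)$ that solve $t_kh(k/t_k)=L_k$. Then*
$$\sup_nP_n(b)\le\sum_{k\ge1}\frac{g(L_k)}{k}. \tag{6}$$

Corollaries 1 and 2 expose enough slack in (2) and (3) to impose both bounds, together with a third, at no cost in confidence.

**Corollary 3.** *Let $\alpha\le0.1$. Then $\psi(c(\alpha),1)\le0.9\alpha$, so we may choose $\ell\ge2$ with*
$$2e^{-\ell}\sqrt{(\ell+1)/\pi}\le0.93\alpha-\psi(c(\alpha),1). \tag{7}$$
*Let $b_\ell$ be the envelope of Corollary 2 with $L_k=\ell+2\log(1+\log k)$. Then (1) holds for every $n$ with*
$$\overline V_{\rm comb}(\mathcal R_k)\equiv\min\big\{\overline V_{\rm KR}(\mathcal R_k),\ \overline V_{\rm MBR}(\mathcal R_k),\ b_\ell(np_{(k)})\big\}.$$

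For $\alpha=0.05$ and $\ell=5.3$, the two sides of (7) are about $0.0141$ and $0.0147$.

### 3.2 FDP bounds for any envelope

Many natural envelopes are not star-shaped. Examples include those that concentrate on a few rejection set sizes, or on an initial part of the path. We now drop the shape condition.

For $0<\alpha\le1-2/e$, let $\sigma_\alpha$ be the unique root in $(0,1]$ of $(1-\alpha)e^\sigma(1-\sigma/2)=1$, and set
$$\tau_\alpha\equiv\frac{\sigma_\alpha(1-\sigma_\alpha)}{2-\sigma_\alpha}. \tag{8}$$
Taylor expansion gives $\tau_\alpha=\alpha-\frac43\alpha^3+O(\alpha^4)$. Numerically, $\tau_{0.05}\approx0.0498$ and $\tau_{0.1}\approx0.0980$. Since $P_1(b)=\min(t_1,1)$, every $\alpha$-valid envelope has $t_1\le\alpha$.

**Theorem 2.** *Let $0<\alpha\le1-2/e$ and let $b$ be any envelope.*

1. *If $t_1\le\tau_\alpha$, then $b$ is $\alpha$-valid if and only if $P_\infty(b)\le\alpha$.*
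2. *Whatever the value of $t_1$, if $P_\infty(b)\le\alpha$ then $\sup_nP_n(b)\le-\log(1-\alpha)$.*

*Part 1 fails if $\tau_\alpha$ is replaced by any larger number. For each $\alpha\in(1-2/e,1)$, its conclusion fails for some envelope with $t_1=0$. The bound in part 2 is attained.*

Theorem 2 follows from the solution of an extremal problem. Among envelopes with a given first threshold and Poisson crossing probability, a single two-step envelope is the worst for all $n$ at once.

**Theorem 3.** *Suppose $P_\infty(b)\le\alpha\le1-2/e$. Let $\lambda\ge0$ solve $(1+\lambda)e^{-t_1-\lambda}=1-\alpha$, and put $\sigma\equiv t_1+\lambda$. Then $\sigma\le1$, and for every $n\ge1$,*
$$P_n(b)\le1-\Big(1-\frac\sigma n\Big)^{n-1}\Big(1+\lambda-\frac\sigma n\Big). \tag{9}$$
*The envelope with thresholds $(t_1,\sigma,\sigma,\dots)$ has $P_\infty=\alpha$ and gives equality for every $n$.*

We can also say which dimension-free bounds admit no further improvement. Call an $\alpha$-valid envelope *minimal* if no other $\alpha$-valid envelope lies below it.

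**Corollary 4.** *Let $\alpha\le1-2/e$ and $t_1\le\tau_\alpha$. Then $b$ is a minimal $\alpha$-valid envelope if and only if $P_\infty(b)=\alpha$. If $P_\infty(b)<\alpha$, some minimal $\alpha$-valid envelope lies below $b$.*

### 3.3 An outline of the proofs

The idea is to dilate all the thresholds by a common factor and study the crossing probability as a function of that factor. For $v\ge0$, let
$$F_n(v)\equiv\Pr\{U_{k:n}<vt_k\text{ for some }k\le n\},\qquad q_n\equiv1-F_n,\qquad v_n\equiv1/t_n, \tag{10}$$
with $q_0\equiv1$ and $1/0=\infty$. Then $P_n(b)=F_n(1/n)$.

**Lemma 2.** *If $t_n=0$, then $q_n\equiv1$. Otherwise $q_n$ is positive on $[0,v_n)$ and zero on $[v_n,\infty)$. On $[0,v_n]$ it is a polynomial of degree at most $n$, and this polynomial satisfies*
$$q_{n-1}(v)=q_n(v)-\frac vn\,q_n'(v). \tag{11}$$

The right side of (11) is the tangent to $q_n$ at $v$, evaluated at $(n-1)v/n$. If $q_n$ is concave, taking $v=1/(n-1)$ therefore compares $P_{n-1}$ with $P_n$. We show that star-shapedness lets concavity pass from $q_{n-1}$ to $q_n$. This gives Theorem 1.

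For a general envelope, $q_n$ need not be concave. After shifting the thresholds so that $t_1=0$, we use a substitute. For $n\ge2$, let
$$G_n(p)\equiv\Pr\{U_{2:n}\le p\}=1-(1-p)^n-np(1-p)^{n-1},\qquad0\le p\le1,$$
extended by $0$ to the left and by $1$ to the right.

**Lemma 3.** *If $t_1=0<t_n$, then $\phi_n\equiv G_n^{-1}\circ F_n$ is convex on $[0,v_n)$.*

Now $P_\infty(b)\ge\mathbb E[F_n(1/\Gamma_{n+1})]$. Replacing $\phi_n$ by a tangent line bounds this expectation from below in terms of the height and slope of the tangent. A one-dimensional calculation shows that the bound is smallest when the tangent passes through the origin, which corresponds to a single step. Undoing the shift gives Theorem 3.

## 4. Comparisons to work on FDP envelopes

### 4.1 Comparing guarantees

KR and MBR each prove that one particular bound is valid. Theorems 1 and 2 give a necessary and sufficient condition over whole classes of bounds. Corollary 1 strictly improves the constant in (2) at every level, and Corollary 3 is nowhere worse than either (2) or (3).

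For a fixed $n$, the probability $P_n(b)$ can be computed by recursion (Noé, 1972) or by simulation. The resulting calibration can be tighter than a dimension-free one, and we do not claim to dominate the admissible procedure of GHS. Theorem 1 does describe its constants. If $c_n$ is the smallest constant for which $\lfloor c_n(1+s)\rfloor$ has $P_n\le\alpha$, then $c_n$ is nondecreasing and converges to $c^*(\alpha,1)$.

Our bounds can also be closed in the manner of GHS. An $\alpha$-valid envelope supplies a valid local test for intersections of every size, so only one calibration is needed.

Other recent work concerns different settings: knockoffs (Li, Maathuis and Goeman, 2024), online testing (Fischer and Ramdas, 2024), heterogeneous nulls (Périer et al., 2026) and conformal p-values (Song, Jin and Candès, 2026).

### 4.2 Comparing proof techniques

We take the idea of calibrating FDP bounds on a Poisson process from KR. They condition on the first crossing time and compare Poisson point probabilities, which they can do for the lines $c(1+s)$ with $c\ge1.5$. For a single step, the comparison between binomial and Poisson tails goes back to Anderson and Samuels (1967). For general envelopes, the usual Poissonization of monotone events gives $P_n\le2P_\infty$ (Mitzenmacher and Upfal, 2005, Chapter 5).

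Reverse exponential martingales, such as the one in Reeve's (2024) proof of the DKW inequality, offer another route to exponential line-crossing bounds like (2). They discard the overshoot and so do not give exact levels.

Li, Zhen and Deng (2026) also propagate a convexity property by induction over thresholds. They work under the opposite condition, that $t_k/k$ is nonincreasing, and compare dependence structures at a fixed $n$. Our auxiliary Lemma 3 is a comparison in the convex transform order of van Zwet (1964), analogous to Ehrhard's (1983) inequality for Gaussian measure.

### 4.3 Comparing assumptions

Our assumptions on the p-values are exactly those of KR's Theorem 1. The nulls may be conservative, may have different distributions, and may depend on the non-nulls in any way. We treat only the sorted path, and leave KR's results for other paths unchanged.

## 5. Conclusion

For star-shaped envelopes at every level, and for arbitrary envelopes under the sharp conditions of Theorem 2, one Poisson crossing probability decides whether an FDP bound is valid for every number of hypotheses. A practitioner can therefore choose the shape of the bound to suit the application and calibrate it once.

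We have not solved the extremal problem of Theorem 3 for $\alpha>1-2/e$. That would be needed to obtain sharp median bounds from envelopes of arbitrary shape.

---

# Supplementary materials

We use the classical representation
$$(U_{k:n})_{k\le n}\overset d=(\Gamma_k/\Gamma_{n+1})_{k\le n}, \tag{12}$$
in which the vector on the right is independent of $\Gamma_{n+1}$.

## A. Proofs of Theorem 1 and Corollaries 1–3

**Proof of Lemma 1.** If $V(\mathcal R_k)=j>b(np_{(k)})$, then the $j$th smallest null p-value is at most $p_{(k)}<t_j/n$. The nulls can be coupled to lie above independent uniforms. Adding further uniforms, to make $n$ in total, only lowers the order statistics. So the error probability is at most $P_n(b)$.

If all $n$ p-values are uniform nulls, then $V(\mathcal R_k)=k$ almost surely, and equality holds. Finally, $n\Gamma_k/\Gamma_{n+1}\to\Gamma_k$ almost surely for each $k$, so (12) and Fatou's lemma give the last claim. ∎

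**Proof of Lemma 2.** The statements about where $q_n$ is one, positive or zero follow from the definition. Suppose $t_n>0$. Given $U_{n:n}=x$, the other observations are independent and uniform on $[0,x]$. Hence, for $0<v\le v_n$,
$$q_n(v)=\int_{vt_n}^1nx^{n-1}q_{n-1}(v/x)\,dx=nv^n\int_v^{v_n}\frac{q_{n-1}(w)}{w^{n+1}}\,dw. \tag{13}$$
By induction, $q_{n-1}$ is a polynomial of degree at most $n-1$ on $[0,v_n]$, with $q_{n-1}(0)=1$. So the right side of (13) is a polynomial of degree at most $n$ that equals $1$ at $v=0$. Differentiating (13) gives (11). ∎

**Proof of Theorem 1.**

*Step 1: $q_n$ is concave on $[0,v_n]$.* This is clear if $t_n=0$ or $n=1$. Let $n\ge2$ and $t_n>0$, and assume the claim for $n-1$. Put $w_n\equiv nv_n/(n-1)$. The condition $t_{n-1}/(n-1)\le t_n/n$ says that
$$v_n<w_n\le v_{n-1}. \tag{14}$$
Differentiating (11) once and twice gives
$$q_{n-1}'=\frac{n-1}nq_n'-\frac vnq_n'',\qquad\big(v^{2-n}q_n''\big)'=-nv^{1-n}q_{n-1}''\ge0. \tag{15}$$
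By the second identity, it suffices to show $q_n''(v_n)\le0$.

Since $q_n(v_n)=0$, equation (11) gives $q_n'(v_n)=-nq_{n-1}(v_n)/v_n$. Substituting into the first identity of (15),
$$\frac{v_n}nq_n''(v_n)=-\frac{n-1}{v_n}\Big[q_{n-1}(v_n)+(w_n-v_n)\,q_{n-1}'(v_n)\Big].$$
By (14) and the concavity of $q_{n-1}$, the bracket is at least $q_{n-1}(w_n)\ge0$. This completes the induction.

*Step 2: monotonicity.* We claim that, for $n\ge2$ and all $v\ge0$,
$$q_{n-1}(v)\ge q_n\Big(\frac{n-1}nv\Big). \tag{16}$$
We may assume $t_n>0$. For $v\le v_n$, the claim follows from (11) and Step 1. For $v\ge w_n$, its right side is zero.

For $v_n\le v\le w_n$, Step 1 bounds the right side of (16) by the affine function
$$\Lambda(v)\equiv q_n'(v_n)\Big(\frac{n-1}nv-v_n\Big).$$
We have $\Lambda(v_n)=q_{n-1}(v_n)$ and $\Lambda(w_n)=0\le q_{n-1}(w_n)$. Since $q_{n-1}$ is concave on $[v_n,w_n]$, it lies above $\Lambda$ there. This proves (16). Taking $v=1/(n-1)$ gives $P_{n-1}(b)\le P_n(b)$.

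*Step 3: the limit.* Fix $n$ and $u\in(0,1)$. For $m\ge n$, equations (16) and (12) give
$$F_n(u/n)\le F_m(u/m)\le P_\infty(b)+\Pr\{u\Gamma_{m+1}>m\}.$$
The last term vanishes as $m\to\infty$. Letting $u\uparrow1$ and using the continuity of $F_n$, we obtain $P_n(b)\le P_\infty(b)$. Lemma 1 completes the proof. ∎

**Proof of Corollary 1.** The envelope $\lfloor c(a+s)\rfloor$ is star-shaped, and for $c>1$ it has $P_\infty=\psi(c,a)$. This probability is nonincreasing in $c$. It is continuous in $c$, because each new term in (5) enters with the value zero. It tends to $1$ as $c\downarrow1$, and it is at most $\psi(c,0)=1/c$. Thus $c^*$ exists, $\psi(c^*,a)=\alpha$, and the first claim follows from Theorem 1.

Now let $\theta\equiv\log(1+\log(1/\alpha)/a)$ and $c\equiv(e^\theta-1)/\theta$. This $c$ is the constant displayed in the corollary, and $e^{-\theta ca}=\alpha$. With $X_s\equiv N_s-cs$, the process $e^{\theta X_s}$ is a nonnegative martingale. Therefore
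$$\mathbb E[e^{\theta X_T};\,T<\infty]\le1\quad\text{for every stopping time }T. \tag{17}$$
Let $T$ be the first time $X$ exceeds $ca$. Since $X$ decreases between jumps, $X_T>ca$ on $\{T<\infty\}$. Hence (17) gives $\psi(c,a)<\alpha$, and so $c^*<c$. ∎

**Proof of Corollary 2.** Put $\gamma_k\equiv t_k/k\in(0,1)$. The defining equation reads $\gamma_k-1-\log\gamma_k=L_k/k$. So $\gamma_k$ is nondecreasing, and by Theorem 1 it suffices to bound $P_\infty(b)$.

Suppose first that $\gamma_k$ is eventually constant. By the strong law, only finitely many $k$ have $\Gamma_k<t_k$. If $k$ is the last of them, then $N_{t_k}=k$ and
$$\Gamma_{k+j}-t_k\ge t_{k+j}-t_k\ge j\gamma_k\quad\text{for all }j\ge1.$$
Given $N_{t_k}=k$, the event that $\Gamma_{k+j}-t_k\ge j\gamma_k$ for all $j$ has probability $1-\psi(1/\gamma_k,0)=1-\gamma_k$. Thus
$$P_\infty(b)\le\sum_k(1-\gamma_k)\,e^{-t_k}\frac{t_k^k}{k!}.$$
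The inequality $\gamma-1-\log\gamma\ge(1-\gamma)^2/2$ on $(0,1)$ gives $1-\gamma_k\le\sqrt{2L_k/k}$. Stirling's bound gives $e^{-t_k}t_k^k/k!\le e^{-L_k}/\sqrt{2\pi k}$. Together these yield (6).

In general, fix $M$ and replace $L_k$ by $kL_M/M$ for $k>M$. The first $M$ thresholds are unchanged, and the remaining terms of the series sum to
$$\sum_{k>M}\frac{g(kL_M/M)}k\le\int_{L_M}^\infty\frac{g(x)}x\,dx\le\frac{g(L_M)}{L_M}. \tag{18}$$
So the probability that $\Gamma_k<t_k$ for some $k\le M$ is at most $\sum_{k\le M}g(L_k)/k+g(L_M)/L_M$. Let $M\to\infty$. ∎

**Proof of Corollary 3.** We bound the three error probabilities separately. Note that $g$ is decreasing on $[1/2,\infty)$.

*The KR bound.* By Theorem 1, it fails with probability at most $\psi(c,1)$, where $c=c(\alpha)$. Use the notation of (17) with $a=1$, and put $\rho\equiv1/c=\theta/(e^\theta-1)$. By (5), for $0\le u<1$ the process $X$ exceeds $u$ with probability $1-(1-\rho)e^{\rho u}$.

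Let $T$ be the first time $X$ exceeds $c-1$. Then $c-X_T\in[0,1)$ on $\{T<\infty\}$, so the strong Markov property and (17) give
$$\psi(c,1)\le Ke^{-\theta c}=K\alpha,\qquad K\equiv\max_{u\in\mathbb R}\ e^{\theta u}\big(1-(1-\rho)e^{\rho u}\big).$$
Since $\theta+\rho=\rho e^\theta$, the maximum occurs where $(1-\rho)e^{\rho u}=1-e^{-\theta}$. Using $\log x\le x-1$,
$$\log K=-\theta+(e^\theta-1)\log\frac{1-e^{-\theta}}{1-\rho}\le-\frac{1-e^{-\theta}}{1-\rho}\,\big(1-\rho^2e^\theta\big).$$
The fraction is at least $1$, because $\rho\ge e^{-\theta}$. Also, $\rho^2e^\theta=\big((\theta/2)/\sinh(\theta/2)\big)^2$ decreases in $\theta$ and is below $0.89$ when $\alpha=0.1$. Hence $K\le e^{-0.11}<0.9$ for all $\alpha\le0.1$.

*The MBR bound.* Fix $n$ and let $\ell_0\equiv2\log(\pi^2/(6\alpha))\ge5.6$. Apply Corollary 2 with
$$L_k=\ell_0+4\log(1+\log_2(n/k))\ \text{ for }k\le n,\qquad L_k=k\ell_0/n\ \text{ for }k>n.$$
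Suppose $V(\mathcal R_k)=j>\overline V_{\rm MBR}(\mathcal R_k)$, and put $s=np_{(k)}$. Then $s<j\le n$ and $sh(j/s)>L_j$. Since $sh(j/s)$ decreases in $s\in(0,j]$, we get $s<t_j$. So the MBR bound fails with probability at most the series (6).

For $i\ge1$, the integers $k\in(n2^{-i},n2^{1-i}]$ have $\sum1/k\le1$. They also satisfy
$$g(L_k)\le g(\ell_0+4\log i)\le g(\ell_0)\,i^{-4+2/\ell_0}\le g(\ell_0)\,i^{-3}.$$
Together with (18), this bounds the series by $g(\ell_0)(\sum_ii^{-3}+1/\ell_0)\le1.4\,g(\ell_0)$. Finally,
$$\frac{g(\ell_0)}\alpha=\frac6{\pi^2}\,e^{-\ell_0/2}\sqrt{\ell_0/\pi}\le0.05\quad\text{for }\ell_0\ge5.6.$$
The MBR bound thus fails with probability at most $0.07\alpha$.

*The envelope $b_\ell$.* For $\ell\ge2$, the ratio $(\ell+2\log(1+\log x))/x$ is nonincreasing on $x\ge1$, so Corollary 2 applies. Compare (6) with an integral, substitute $y=1+\log x$, and apply Jensen's inequality under the density $y^{-2}$ on $[1,\infty)$:
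$$\sum_k\frac{g(L_k)}k\le g(\ell)+\frac{e^{-\ell}}{\sqrt\pi}\int_1^\infty\frac{\sqrt{\ell+2\log y}}{y^2}\,dy\le\frac{e^{-\ell}(\sqrt\ell+\sqrt{\ell+2})}{\sqrt\pi}\le2e^{-\ell}\sqrt{\frac{\ell+1}\pi}.$$
By (7), the three error probabilities sum to at most $\alpha$. ∎

## B. Proofs of Theorems 2 and 3 and Corollary 4

Besides Lemma 3, we need the following inequality. Both lemmas are proved in Section C.

**Lemma 4.** *Let $n\ge2$, $\tau\ge0$ and $\lambda>0$, with $\tau+\lambda\le1$. Put $\nu\equiv n-\tau$, $p\equiv\lambda/\nu$ and $Y\equiv\nu/\Gamma_{n+1}$. Then, for every $\xi\ge p$,*
$$\mathbb E\big[G_n(p+\xi(Y-1))\big]\ge1-(1+\lambda)e^{-\lambda}.$$

**Proof of Theorem 3.** Since $e^{-t_1}\ge1-P_\infty(b)\ge1-\alpha$, the number $\lambda$ exists and is unique. Also $(1+\sigma)e^{-\sigma}\ge1-\alpha\ge2/e$, so $\sigma\le1$.

The thresholds $(t_1,\sigma,\sigma,\dots)$ are not crossed exactly when $[0,t_1)$ contains no point and $[t_1,\sigma)$ contains at most one. This gives the claims about that envelope. For $n=1$, both sides of (9) equal $t_1$.

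Let $n\ge2$, $\nu\equiv n-t_1$ and $p\equiv\lambda/\nu<1$. Use tildes for quantities defined from the shifted thresholds $\tilde t_k\equiv t_k-t_1$. Conditioning on there being no point in $[0,t_1)$ gives
$$1-P_\infty(b)=e^{-t_1}(1-\tilde P_\infty),\qquad1-P_n(b)=(\nu/n)^n\big(1-\tilde F_n(1/\nu)\big).$$
The first identity implies
$$\tilde P_\infty\le1-(1+\lambda)e^{-\lambda}. \tag{19}$$
Since $(\nu/n)^n(1-G_n(p))=(1-\sigma/n)^{n-1}(1+\lambda-\sigma/n)$, the second identity reduces (9) to the inequality $\tilde F_n(1/\nu)\le G_n(p)$.

Suppose instead that $\tilde F_n(1/\nu)>G_n(p)$. Then $\tilde t_n>0$, so $\lambda>0$ by (19). By continuity, there is $v\in(0,1/\nu)$ with $\tilde F_n(v)=G_n(p)<1$. Thus $v<\tilde v_n$ and $\tilde\phi_n(v)=p$.

By Lemma 3, $\tilde\phi_n$ is convex, and it vanishes at $0$. Hence $\xi\equiv v\tilde\phi_n'(v)\ge p$, and
$$\tilde F_n(vy)\ge G_n(p+\xi(y-1))\quad\text{for all }y>0.$$
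For $vy\ge\tilde v_n$, this holds because the left side is $1$. Now (12) and Lemma 4 with $\tau=t_1$ give
$$\tilde P_\infty\ge\mathbb E\big[\tilde F_n(1/\Gamma_{n+1})\big]>\mathbb E\big[\tilde F_n(vY)\big]\ge1-(1+\lambda)e^{-\lambda}.$$
The middle inequality is strict because $vY<1/\Gamma_{n+1}$ always, and $vY<\tilde v_n<1/\Gamma_{n+1}$ with positive probability. This contradicts (19). ∎

**Proof of Theorem 2.** Necessity in part 1 follows from Lemma 1. Assume $P_\infty(b)\le\alpha$, take $\lambda$ and $\sigma$ from Theorem 3, and put $x\equiv\sigma/n\le1/n$.

*Part 1.* We have $1+\lambda=(1-\alpha)e^\sigma$, so $t_1=1+\sigma-(1-\alpha)e^\sigma$. This expression is strictly decreasing on $\sigma\ge-\log(1-\alpha)$, a range that contains both $\sigma$ and $\sigma_\alpha$. It equals $\tau_\alpha$ at $\sigma_\alpha$. Since $e^\sigma(1-\sigma/2)$ is strictly increasing on $[0,1]$,
$$t_1\le\tau_\alpha\iff\sigma\ge\sigma_\alpha\iff\frac1{1+\lambda}\le1-\frac\sigma2. \tag{20}$$
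Under this condition, (9) gives
$$\frac{1-P_n(b)}{1-\alpha}\ge e^{nx}(1-x)^{n-1}\Big(1-x+\frac{nx^2}2\Big).$$
As a function of $x$, the right side equals $1$ at $x=0$. Its logarithmic derivative on $(0,1/n)$ is
$$(1-nx)\left(\frac1{1-x}-\frac1{1-x+nx^2/2}\right)\ge0.$$
Hence $P_n(b)\le\alpha$.

*Part 2.* Note that $-\log(1-\alpha)=nx-\log(1+\lambda)$. For $n=1$, the claim follows from $\log(1+\lambda)\le\lambda$. For $n\ge2$, put $z\equiv(1-x)^{n-1}$. By (9),
$$P_n(b)\le1-z(1+\lambda)+zx\le-\log z-\log(1+\lambda)+zx.$$
It remains to show $-\log z+zx\le nx$. Since $-\log(1-x)\le x+x^2/(2(1-x))$, it suffices that
$$\frac{(n-1)x}{2(1-x)}\le1-(1-x)^{n-1}\quad\text{on }[0,1/n].$$
The left side is convex, the right side is concave, and both vanish at $0$. At $x=1/n$ the inequality reads $(1-1/n)^{n-1}\le1/2$, which is true.

*Sharpness.* Consider the thresholds $(\tau,\sigma,\sigma,\dots)$ with $\sigma=\tau+\lambda$. They have $1-P_\infty=(1+\lambda)e^{-\sigma}$, and for $n\ge\sigma$ their $P_n$ is the right side of (9). Therefore
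$$\log\frac{1-P_n}{1-P_\infty}=\frac\sigma n\Big(1-\frac\sigma2-\frac1{1+\lambda}\Big)+O(n^{-2}).$$
Choose $\lambda$ so that $P_\infty=\alpha$. The leading term is negative in each of two cases:

- $\alpha\le1-2/e$ and $\tau$ lies in the nonempty interval $(\tau_\alpha,-\log(1-\alpha)]$, by (20).
- $\alpha>1-2/e$ and $\tau=0$, because then $\sigma=\lambda>1$.

In both cases $P_n>\alpha$ for large $n$. Finally, the constant thresholds $t_k=-\log(1-\alpha)$ have $P_\infty=\alpha$ and $P_1=-\log(1-\alpha)$. ∎

**Proof of Corollary 4.** Suppose $P_\infty(b)=\alpha$, so that $b$ is $\alpha$-valid by Theorem 2. Let $b'\le b$ be a different envelope. Its thresholds satisfy $t_j'\ge t_j$ for all $j$, and $t_k'>t_k$ for some $k$.

The laws of $(\Gamma_j)_{j\ge1}$ and $(\Gamma_{k+j})_{j\ge1}$ are mutually absolutely continuous, since they differ only in the positive density of the first term. As $P_\infty(b)<1$, it follows that $\Pr\{\Gamma_j\ge t_{k+j}\text{ for all }j\}>0$.

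By independence of increments, with positive probability $N$ has exactly $k$ points in $[0,t_k']$, all of them in $(t_k,t_k')$, and $\Gamma_{k+j}\ge t_{k+j}$ for all $j\ge1$. On this event $N$ crosses $b'$ but not $b$. So $P_\infty(b')>\alpha$, and $b'$ is not $\alpha$-valid by Lemma 1.

If $P_\infty(b)<\alpha$, replace $t_k$ by $\max(t_k,t_2+\varepsilon)$ for all $k\ge2$. Increasing $\varepsilon$ to $\varepsilon'$ creates a new crossing only if $\Gamma_2\in[t_2+\varepsilon,t_2+\varepsilon')$. The crossing probability is therefore continuous in $\varepsilon$, and it tends to $1$ as $\varepsilon\to\infty$. Some $\varepsilon>0$ makes it equal to $\alpha$, which gives a minimal $\alpha$-valid envelope below $b$ and different from it.

If $P_\infty(b)>\alpha$, then $b$ is not $\alpha$-valid. ∎

## C. Lemmas supporting the proof of Theorem 3

Write $m_n(p)\equiv np(1-p)^{n-1}$. On $(0,1)$ we have
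$$G_n'(p)=n(n-1)p(1-p)^{n-2},\qquad G_{n+1}(p)=G_n(p)+p\,m_n(p),\qquad G_{n+1}'(p)=(n+1)m_n(p). \tag{21}$$

**Proof of Lemma 3.** Replacing $t_k$ by $t_k+(k-1)\varepsilon$ and letting $\varepsilon\downarrow0$, we may assume $0=t_1<t_2<\cdots$. This is permitted because $\phi_n$ converges pointwise, and limits preserve convexity.

We use induction on $n$. For $n=2$, $\phi_2(v)=t_2v$. Suppose $\chi\equiv\phi_n$ is convex, and write $\phi\equiv\phi_{n+1}$. On $(0,v_{n+1})$, both functions are smooth with values in $(0,1)$. Equation (11) gives $F_n=F_{n+1}-vF_{n+1}'/(n+1)$. By (21), this becomes
$$G_n(\chi)=G_n(\phi)-\delta\,m_n(\phi),\qquad\delta(v)\equiv v\phi'(v)-\phi(v). \tag{22}$$
Since $\delta'=v\phi''$, we must show that $\delta$ is nondecreasing.

*(a) $\delta>0$.* Let $W\equiv U_{n+1:n+1}$ and fix $v\in(0,v_{n+1})$. Given $W$, the event defining $F_{n+1}(v)$ has probability $F_n(v/W)$ if $v/W\le v_{n+1}$, and probability $1$ otherwise. The event $v_{n+1}<v/W<v_n$ has positive probability, and $F_n(v/W)<1$ on it. Hence
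$$F_{n+1}(v)>\mathbb E[F_n(v/W)]\ge\mathbb E[G_n(\chi(v)/W)]=G_{n+1}(\chi(v)).$$
The second inequality uses the convexity of $\chi$ and $\chi(0)=0$. The equality follows by conditioning $U_{2:n+1}$ on $W$. So $\phi>\chi$, and (22) gives $\delta>0$.

*(b) $\delta(v)\to\infty$ as $v\uparrow v_{n+1}$.* In this limit $\phi\to1$, so $m_n(\phi)\to0$. On the other hand, $G_n(\phi)-G_n(\chi)\to1-F_n(v_{n+1})>0$. The claim follows from (22).

*(c) $\delta$ has no local minimum.* Suppose it has one at $v^*$, with value $d>0$. Then $\phi''(v^*)=0$ and $\phi'(v^*)=(\phi(v^*)+d)/v^*>0$. The function
$$\eta(p)\equiv G_n^{-1}\big(G_n(p)-d\,m_n(p)\big)$$
is smooth near $\phi(v^*)$, where it takes the value $\chi(v^*)\in(0,1)$. By (22), $\chi\le\eta\circ\phi$ near $v^*$, with equality at $v^*$. Lemma 5 below then gives
$$\chi''(v^*)\le(\eta\circ\phi)''(v^*)=\eta''(\phi(v^*))\,\phi'(v^*)^2<0,$$
which contradicts the convexity of $\chi$.

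If $\delta(u_0)>\delta(u_1)$ for some $u_0<u_1$, then by (b) the function $\delta$ attains its minimum over $[u_0,v_{n+1})$ at an interior point. This is impossible by (c). So $\phi$ is convex on $(0,v_{n+1})$, and on $[0,v_{n+1})$ by continuity. ∎

**Proof of Lemma 4.** Let $\Psi(\xi)$ denote the expectation in the lemma. It is continuous in $\xi$. By (12),
$$\Psi(p)=\mathbb E[G_n(\lambda/\Gamma_{n+1})]=\Pr\{\Gamma_2\le\lambda\}=1-(1+\lambda)e^{-\lambda}.$$
It therefore suffices to show $\Psi'(\xi)\ge0$ for $\xi>p$. The function $G_n$ is Lipschitz, and $Y$ has a density and a finite mean, so
$$\Psi'(\xi)=\mathbb E\big[(Y-1)\,G_n'(p+\xi(Y-1))\big].$$

Change variables to $w=1-1/Y$, whose density on $(-\infty,1)$ is proportional to $(1-w)^ne^{\nu w}$. With $A\equiv\xi/p-1>0$ and $B\equiv1+\xi/(1-p)>1$, we have
$$Y-1=\frac w{1-w},\qquad p+\xi(Y-1)=\frac{p(1+Aw)}{1-w},\qquad1-p-\xi(Y-1)=\frac{(1-p)(1-Bw)}{1-w}.$$
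By (21), the powers of $1-w$ cancel, and $\Psi'(\xi)$ is a positive multiple of
$$\int_{-1/A}^{1/B}we^{\nu w}(1+Aw)(1-Bw)^{n-2}\,dw. \tag{23}$$

Put $\mu\equiv(n-1)B-A$. The assumption $\tau+\lambda\le1$ gives $1-np=1-\lambda-\tau p\ge\tau(1-p)$. Therefore
$$\nu-\mu=\frac{\xi(1-np)}{p(1-p)}-\tau\ge0.$$
So $we^{\nu w}\ge we^{\mu w}$ for every real $w$, and it suffices to prove that (23) is nonnegative with $\mu$ in place of $\nu$.

Let $H(w)\equiv e^{\mu w}(1+Aw)(1-Bw)^{n-1}$, which vanishes at both endpoints of the integral. By the choice of $\mu$,
$$\frac{H'(w)}{H(w)}=-w\left[\frac{A^2}{1+Aw}+\frac{(n-1)B^2}{1-Bw}\right].$$
The new integrand is thus
$$\frac{wH(w)}{1-Bw}=-H'(w)\,Q(w),\qquad Q(w)\equiv\left[(n-1)B^2+A^2\,\frac{1-Bw}{1+Aw}\right]^{-1}.$$
The function $Q$ is increasing, and $-H'(w)$ has the sign of $w$. Hence $\int(-H')Q\ge Q(0)\int(-H')=0$. ∎

**Lemma 5.** *Let $n\ge2$ and $d>0$. The function $\eta(p)=G_n^{-1}(G_n(p)-d\,m_n(p))$ satisfies $\eta''(p)<0$ at every $p\in(0,1)$ with $G_n(p)>d\,m_n(p)$.*

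*Proof.* At such points $0<\eta<p$. Put $y\equiv p/(1-p)$ and $Z\equiv(p-\eta)/(1-p)\in(0,y)$, and regard $Z$ as a function of $y$. Differentiating $\eta=p-(1-p)Z(y)$ twice gives
$$\eta''(p)=-\frac{Z''(y)}{(1-p)^3}.$$
So we must show $Z''>0$.

Substituting $x=p-(1-p)z$ in $\int_\eta^pG_n'(x)\,dx=d\,m_n(p)$ yields
$$\int_0^Zf(z,y)\,dz=\frac d{n-1},\qquad f(z,y)\equiv\Big(1-\frac zy\Big)(1+z)^{n-2}. \tag{24}$$
Let $\omega\equiv\partial_y\log f=1/(y-z)-1/y$. On $0\le z<y$, this function is nonnegative and strictly increasing in $z$, and $\partial_y\omega\le0$. Write $f_*$, $f_*'$ and $\omega_*$ for the values of $f$, $\partial_zf$ and $\omega$ at $z=Z$. Put $J\equiv\int_0^Zf\omega\,dz>0$.

Differentiating (24) once in $y$ gives $Z'=-J/f_*$. Differentiating again gives
$$f_*Z''=2\omega_*J-\int_0^Zf\,(\omega^2+\partial_y\omega)\,dz-\frac{f_*'J^2}{f_*^2}. \tag{25}$$
The integral in (25) is strictly less than $\omega_*J$. It remains to show $f_*'J\le\omega_*f_*^2$, which is trivial if $f_*'\le0$.

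Suppose $f_*'>0$. Since $f$ is log-concave in $z$, we have $f_*'f\le f_*\,\partial_zf$ on $[0,Z]$. Therefore
$$f_*'J\le\omega_*\int_0^Zf_*'f\,dz\le\omega_*f_*\int_0^Z\partial_zf\,dz\le\omega_*f_*^2.$$
Thus the right side of (25) is positive, and $Z''>0$. ∎
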